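\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{obs}{Observation}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}

\DeclareMathOperator{\supp}{supp}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Deconvolution with a Box in Two Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Abstract: A pixel-shift camera measures the convolution of an
$n \times n$ image with a $k \times k$ box. In one dimension,
Felzenszwalb \cite{F24} showed that $\ell_1$ minimization undoes this
convolution for signals with fewer than $\lfloor n/k \rfloor$ nonzeros.
We extend that theorem to images with on the order of $n^2/k$ nonzeros.
When $k \ge 3$ divides $n$, we prove that $\ell_1$ minimization recovers
every image with at most $t$ nonzeros in each row and column if and only
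if $t < (\sqrt6-2)\,n/k$. Unlike in one dimension, this threshold lies
below the information theoretic limit, which is $n/(2k)$. For nonnegative
images the gap closes.

\medskip

Interlacing the pictures taken by a coarse sensor at all sub-pixel shifts
gives the sum of a fine image over every $k \times k$ window. These sums
do not determine the image, so one selects a solution of least $\ell_1$
norm. A guarantee based on the total number of nonzeros must stop at about
$n/k$, because the ambiguous signals of \cite{F24} fit in a single row. We
count nonzeros in each row and column instead. For $n=1000$ and $k=10$ a
total count allows 99 nonzeros. Our result allows 44 in every row and
column, or 44,000 in all, and it is false with 45.

Let $A$ be the $(n-k+1) \times n$ matrix with
$(Aw)_i = w_i + \cdots + w_{i+k-1}$, and let $B$ be its $n \times n$
circular version. An image $X \in \mathbb{R}^{n \times n}$ is observed
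through $Y = AXA^T$ or $Y = BXB^T$. We say $X$ is \emph{recovered} if it is
the unique minimizer of $\|X\|_1 = \sum_{ij} |X_{ij}|$ among the images with
the same $Y$.

For a set of pixels $S$, let $X_S$ agree with $X$ on $S$ and vanish
elsewhere. Call $S$ \emph{$(s,t)$-sparse} if, after deleting at most $s$
pixels, it has at most $t$ pixels in each row and each column. An image is
$(s,t)$-sparse if its support is. Throughout,
$$m = \lfloor n/k \rfloor \ge 1, \qquad m' = \lceil n/k \rceil, \qquad
\theta = \sqrt6 - 2 = 0.4494\ldots$$
Theorem~\ref{thm:main} shows that $(s,t)$-sparse images are recovered when
$s + \frac{m'}{m}\frac{t}{\theta} < m$. Taking $t=0$ and an image supported
in one row gives back Theorem 1 of \cite{F24}.

As in \cite{F24} we work directly with the kernel,
$$\K = \{Z : AZA^T = 0\}.$$
Proposition 1 of \cite{F24} states that $\ker(A)$ consists of the
$k$-periodic vectors that sum to zero over a period. A \emph{class} is a
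residue class modulo $k$ in $\{1,\ldots,n\}$, and a \emph{block} is a product
$I \times J$ of two classes.

\begin{prop}\label{prop:kernel}
Let $n=mk$. Then $Z \in \K$ if and only if
\begin{itemize}
\item[(a)] on each block $Z_{ij} = f_i - g_j$, for vectors $f,g$ that depend on the block;
\item[(b)] rows in the same class have equal sums, and so do columns in the same class;
\item[(c)] the entries of $Z$ sum to zero.
\end{itemize}
\end{prop}
\begin{proof}
Let $Y = AZA^T$. Applying $A$ to the difference of rows $i+k$ and $i$ of $Z$
gives the difference of rows $i+1$ and $i$ of $Y$, and likewise for columns.
So $Y$ is constant exactly when all differences of congruent rows, and of
congruent columns, lie in $\ker(A)$. These differences are periodic exactly
when (a) holds, and they sum to zero exactly when (b) holds. Finally, the
sum of $Z$ is a sum of $m^2$ entries of $Y$.
\end{proof}

\begin{obs}\label{obs:B}
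If $BZB^T=0$ then $Z \in \K$. The converse holds when $k$ divides $n$.
\end{obs}

Indeed, every row of $A$ is a row of $B$, and the two matrices have the same
kernel, hence the same row space, when $k$ divides $n$. The three theorems
below therefore hold for both kinds of measurements, and we prove them for
$A$.

We need to bound how much of the mass of $Z \in \K$ can lie on one pixel,
and how much can lie on a permutation.

\begin{prop}\label{prop:pixel}
If $n=mk$ and $Z \in \K$ then $|Z_{ij}| \le \|Z\|_1/(2m)$.
\end{prop}
\begin{proof}
Let $w$ equal $1$ at $i$, $-1/(2m-1)$ on the rest of the class of $i$, and
$1/(2m-1)$ elsewhere. Its sum is the same on every class, so $w$ is
orthogonal to $\ker(A)$ and lies in the row space of $A$. Define $w'$ from
$j$ in the same way. Then $w^TZw'=0$, which gives
$(2m-1)|Z_{ij}| \le \|Z\|_1 - |Z_{ij}|$.
\end{proof}

For a permutation we argue one block at a time. The bound we want can fail
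inside a single block, so we use (b) to move the excess between blocks. This
is done with weights on the rows and columns, which we now define. Let
$$c = 2\theta, \qquad \gamma = 1-c = c^2/8, \qquad 0.101 < \gamma < 0.1011.$$
The identity $1-c=c^2/8$ determines the threshold. The other constants below
are only convenient choices. For $0 \le p \le 1$ let
$$L(p) = \begin{cases} \min(p,\,0.3) & p < 1/2, \\
\max(0.65p,\,2p-1) & p \ge 1/2, \end{cases}
\qquad h(p) = p - L(p),$$
and for $1/2 \le p \le 1$ let
$$\tau(p) = \min\left(\gamma,\ \tfrac{5}{12}(p-\tfrac12)\right).$$
Both $L$ and $\tau$ are nondecreasing, $h \ge 0$, and $\tau(p) \le 0.15p$. We
have $\tau(p)=\gamma$ exactly when $p \ge p_0$, where $0.742 < p_0 < 0.743$.
Fractions with a zero denominator are read as zero.

A \emph{pattern} on a set $I$ of $m$ points is a partition of $I$ into
(possibly empty) \emph{groups}, with a sign $\epsilon_i = \pm1$ for each
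point. The signs split each group $G$ into two \emph{parts} $G_+$ and $G_-$.
The \emph{size} $|U|$ of $U \subseteq I$ is its cardinality divided by $m$.
For a function $\lambda$ on $I$ we write
$\lambda(U) = \frac1m \sum_{i \in U} \lambda_i$.

The \emph{weight} of a pattern is the function
$\lambda = \lambda^0 + \lambda^1$ defined as follows.
\begin{itemize}
\item On a group with $|G_+|=a$, $|G_-|=b$ and $p=a+b$, let
$\lambda^0 = -L(p)b/p$ on $G_+$ and $\lambda^0 = L(p)a/p$ on $G_-$.
\item A group is \emph{large} if its size exceeds $1/2$. If there is none let
$\lambda^1=0$. Otherwise let $\ell$ be its size, $M$ its bigger part (the
positive part in a tie), and $\eta$ the sign of $M$. Let
$\lambda^1 = \eta\tau(\ell)$ outside the large group,
$\lambda^1 = -\eta\tau(\ell)(1-\ell)/|M|$ on $M$, and $\lambda^1=0$ on the
remaining part.
\end{itemize}
Note that $\lambda^0(I)=\lambda^1(I)=0$, that $\lambda$ is constant on each
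part, and that $\tau(\ell) \le 0.3|M|$.

\begin{prop}\label{prop:order}
Fix a group $G$ of a pattern and let $\rho = \lambda + c\,\epsilon\one_G$.
Then $|\rho_i| \le 1$ for all $i$. Every point of $G_+$ maximizes $\rho$ and
every point of $G_-$ minimizes $\rho$.
\end{prop}
\begin{proof}
By construction $\epsilon_i\lambda_i \le \gamma = 1-c$. So it suffices to show
that $|\lambda_i| \le 1$, that values of $\lambda$ differ by at most $2c$, and
that values in different groups differ by at most $c$.

If no group is large this follows from $|\lambda_i| \le 0.325$. Otherwise
assume $\eta=1$ by symmetry, and let $q=1-\ell$. Then
$$|\lambda_i - \tau(\ell)| \le L(q) \le 0.3 \ \text{ outside the large group},
\qquad -\tfrac12 + 0.2q \le \lambda_i \le L(\ell) \ \text{ inside it}.$$
All values lie in $[-\frac12,1]$, and it remains to compare a value outside
with a value inside. In one direction the difference is at most
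$\gamma + L(q) - 0.2q + \frac12 \le \gamma + 0.74 < c$. In the other it is at
most $L(\ell)+L(q)-\tau(\ell)$. This is at most $1-\gamma$ if $\ell \ge p_0$,
and at most $0.8$ if $\ell < p_0$.
\end{proof}

The next inequality is the main step.

\begin{prop}\label{prop:cut}
Consider patterns on $I$ and $J$ with groups $G$ and $G'$ such that
$|G_+|=|G'_+|$ and $|G_-|=|G'_-|$. Define $\rho$ and $\rho'$ as in
Proposition~\ref{prop:order}. If $U \subseteq I$ and $V \subseteq J$ have sizes
$u$ and $v$, then
$$\rho(U) - \rho'(V) \le u+v-2uv.$$
\end{prop}
\begin{proof}
Let $\Phi = u+v-2uv-\rho(U)+\rho'(V)$. Primes refer to the pattern on $J$. Let
$$a=|G_+|, \qquad b=|G_-|, \qquad p=a+b, \qquad r=1-p, \qquad \mu=a-b.$$
Since $\rho(I)=\rho'(J)=c\mu$, negating all signs and weights and
complementing $U$ and $V$ preserves $\Phi$. We do this if $\mu<0$, so we may
assume $\mu \ge 0$. (This can reverse the rule for ties only when $G$ is not
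large, and in that case the sign of $M$ plays no role below.)

Replacing $U$ by $\{\rho > 1-2v\}$, and then $V$ by $\{\rho' < 2u-1\}$, does
not increase $\Phi$. If either set is now empty or full, $\Phi \ge 0$ follows
from $|\rho_i|,|\rho'_j| \le 1$ and $\rho(I)=\rho'(J)$. Otherwise
Proposition~\ref{prop:order} gives
$$U = G_+ \cup U_0, \qquad V = G'_- \cup V_0,$$
where $U_0$ and $V_0$ are unions of parts of the other groups. Let
$$x=|U_0|, \qquad y=|V_0|, \qquad d=y-x,$$
$$W = x(r-x)+y(r-y) = d(r-d)+2x(r-y).$$
Substituting $u=a+x$ and $v=b+y$ gives
$$\Phi = \gamma p - 2ab + W - \mu d + d^2 - \lambda(U) + \lambda'(V).$$

Let the groups other than $G$ have sizes $p_j$ and meet $U_0$ in sets of sizes
$x_j$. By the definition of $\lambda^0$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:rest}
\lambda^0(U_0) \le \sum_j L(p_j)\frac{x_j(p_j-x_j)}{p_j},
\qquad \sum_j \frac{x_j(p_j-x_j)}{p_j} \le \frac{x(r-x)}{r}.
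\end{equation}
The analogous bounds hold for $-\lambda'^{\,0}(V_0)$. In each of two cases we
will find $e$ and $e'$ with
\begin{equation}\label{eq:e}
\lambda(U) \le -\frac{L(p)}{p}ab + \frac{L(r)}{r}x(r-x) + e, \qquad
-\lambda'(V) \le -\frac{L(p)}{p}ab + \frac{L(r)}{r}y(r-y) + e'.
\end{equation}
Since $4ab=p^2-\mu^2$, this yields
\begin{equation}\label{eq:master}
\Phi \ge \gamma p - \frac{h(p)}{2p}(p^2-\mu^2) + \frac{h(r)}{r}W - \mu d + d^2 - e - e'.
\end{equation}

\medskip
\emph{Case 1: $p > 1/2$.} Write $\tau=\tau(p)$ and $H = h(p) = \min(r,\,0.35p)$.
Here $M=G_+$ and $M'=G'_+$. By (\ref{eq:rest}) and $L(p_j) \le L(r)$ we can take
$e=-\tau(r-x)$ and $e'=-\tau y$, so $-e-e' = \tau r + \tau d$. We use two
estimates.

The first is
\begin{equation}\label{eq:C}
C := \gamma p + \tau r - Hp/2 \ge \tau^2/4.
\end{equation}
If $p \ge p_0$ then $C \ge \gamma - rp/2 > 0.005 > \tau^2/4$. If $p \le p_0$ then
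$C-\tau^2/4 \ge \gamma p + \tau r - 0.175p^2 - \tau^2/4$. This is a concave
function of $p$ on $[\frac12,p_0]$ that exceeds $0.006$ at $\frac12$ and $0.001$
at $p_0$.

The second is
\begin{equation}\label{eq:F}
F(d) := \gamma p + \tau r + (\tau - p)d + d^2 + \frac{h(r)}{r}d(r-d) \ge 0
\qquad \text{for } 0 \le d \le r.
\end{equation}
Suppose $r \le 0.3$. Then $h(r)=0$ and
$F'(d) \le \frac5{12}(\frac12-r)-1+3r < 0$, so $F(d) \ge F(r)$. If $\tau=\gamma$
then
$$F(r) = \gamma - cr + 2r^2 = 2(r-c/4)^2 \ge 0.$$
If $\tau<\gamma$ then $F(r) = \gamma - (\gamma+\frac7{12})r + \frac76r^2$, which is
positive because $(\gamma+\frac7{12})^2 < 0.47 < \frac{14}{3}\gamma$.
Now suppose $r>0.3$ and let $\zeta = p-\frac12 \in (0,0.2)$. Then
$\tau = \frac5{12}\zeta$ and
$$F(d) = \gamma p + \tau r - \left(0.3+\tfrac{19}{12}\zeta\right)d + 0.3\,d^2/r.$$
This quadratic has no real root, because
$$1.2(\gamma p + \tau r) - r\left(0.3+\tfrac{19}{12}\zeta\right)^2
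\ge 0.0156 - 0.0138\zeta - 0.805\zeta^2 + 2.51\zeta^3,$$
and the right side decreases on $[0,0.2]$ to the value $0.00072$. This proves
(\ref{eq:F}).

If $d \le 0$ then (\ref{eq:master}) and (\ref{eq:C}) give
$\Phi \ge C + \tau d + d^2 \ge 0$. If $d>0$ we use $W \ge d(r-d)$. For $d \ge H$
the right side of (\ref{eq:master}) is nonincreasing in $\mu \in [0,p]$, so
$\Phi \ge F(d) \ge 0$. For $0<d<H$, minimizing over all real $\mu$ gives
$$\Phi \ge C + \tau d + \left(1-\frac{p}{2H}\right)d^2 + \frac{h(r)}{r}d(r-d).$$
The right side is concave in $d$ since $2H<p$. It equals $C$ at $d=0$ and $F(H)$
at $d=H$, so it is nonnegative in between.

\medskip
\emph{Case 2: $p \le 1/2$.} If the pattern on $I$ has no large group, then
(\ref{eq:rest}) allows $e=0$. Otherwise we claim (\ref{eq:e}) holds with
$$e = \tau(\ell)b \ \text{ if } M \subseteq U, \qquad
e = \tau(\ell)a \ \text{ if } M \cap U = \emptyset.$$
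Consider the points outside the large group that the cut $(U, I \setminus U)$
separates from $M$. Their total size times $\tau(\ell)$ equals $|\lambda^1(U)|$.
Those in $G$ contribute $e$. The others, of total size $z$, contribute
$$\tau(\ell) z \le 0.3|M|z \le 0.3\Big(x(r-x) - \sum_j x_j(p_j-x_j)\Big),$$
since the bracket measures the separated pairs in $I \setminus G$ whose points
lie in different groups. Moreover $L(p_j)-0.3p_j \le L(r)-0.3r$ for every $j$.
For the large group this holds because $L$ has slope at least $0.65$ on
$[\frac12,1]$. For the others $p_j \le r/2$, so the left side is at most $0.35r$
and the right side is at least $0.35r$. Combining these bounds with
(\ref{eq:rest}) gives $\lambda^0(U_0) + \tau(\ell)z \le L(r)x(r-x)/r$, which proves
the claim.

In the same way we take $e'=0$ if $J$ has no large group, $e'=\tau(\ell')a$ if
$M' \subseteq V$, and $e'=\tau(\ell')b$ if $M' \cap V = \emptyset$.

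Let $\beta = p/r \in [0,1]$ and $\omega = \frac56\beta(1-\beta)$. Note that
$h(r)/r = \min(\beta,\,0.35) \ge \omega$. We claim that
\begin{equation}\label{eq:alpha}
e+e' \le \tau(r)p + \omega\alpha^2
\quad \text{for some } 0 \le \alpha \le \min(y,\ r-x,\ r/2).
\end{equation}
Since $\ell,\ell' \le r$ and $b \le a$, we can take $\alpha=0$ unless both
patterns have large groups, $M \cap U=\emptyset$ and $M' \subseteq V$. In that
event $r-x \ge \ell/2$ and $y \ge \ell'/2$, and we take
$\alpha = \min(\ell,\ell')/2$. Then $e+e' \le \tau(r)p + \tau(2\alpha)p$. The
function $(\xi-\frac12)/\xi^2$ increases on $[\frac12,1]$, so
$$\tau(2\alpha)p \le \frac5{12}\cdot\frac{r-1/2}{r^2}\cdot 4\alpha^2 p = \omega\alpha^2.$$
This proves (\ref{eq:alpha}).

Next, $h(p) \le 2(\gamma-\tau(r))$. This is clear for $p \le 0.3$, and otherwise
$h(p) \le p-0.3 = 0.2-(r-\frac12) \le 2(\gamma-\tau(r))$. With
$\sigma = (\gamma-\tau(r))p$ and $\nu=\mu/p \in [0,1]$, inequality
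(\ref{eq:master}) now gives
$$\Phi \ge \sigma\nu^2 + \frac{h(r)}{r}W - \mu d + d^2 - \omega\alpha^2.$$

If $d \le 0$ then $\alpha \le y \le x \le r-\alpha$, so $W \ge \alpha^2$ and
$\Phi \ge 0$.

If $d>0$ then $\alpha^2 \le d^2 + 2x(r-y)$. This is clear for $d \ge \alpha$. For
$d<\alpha$, the numbers $x$ and $r-y$ are at least $\alpha-d$ and sum to $r-d$, so
their product is at least $(\alpha-d)(r-\alpha) \ge (\alpha^2-d^2)/2$. Using
$W = d(r-d)+2x(r-y)$ and $\mu - h(r) \le \nu(p-h(r))$ we obtain
$$\Phi \ge \sigma\nu^2 - (p-h(r))\,\nu d + (0.65-\omega)d^2.$$
If $\beta \le 0.35$ the middle term vanishes and we are done. Otherwise
$p-h(r) = r(\beta-0.35)$, and $\gamma > \frac5{12}\cdot\frac{13}{54}$ implies
$$\sigma \ge \tfrac5{12}\left(p-\tfrac7{27}\right)p = \tfrac{25}{81}r^2\beta(\beta-0.35).$$
The quadratic form in $(\nu,d)$ is therefore nonnegative if
$\frac{100}{81}\beta(0.65-\omega) \ge \beta-0.35$, that is, if
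$$0.2835 - 0.16\beta \ge \tfrac56\beta^2(1-\beta).$$
On $[0,1]$ the left side is at least $0.1235$ and the right side is at most
$10/81 < 0.1235$.
\end{proof}

\begin{prop}\label{prop:perm}
If $n=mk$, $Z \in \K$ and $\pi$ is a permutation of $\{1,\ldots,n\}$, then
$$\sum_i |Z_{i\pi(i)}| \le \frac{\|Z\|_1}{2\theta m}.$$
\end{prop}
\begin{proof}
Choose $\epsilon_i=\pm1$ with $\epsilon_iZ_{i\pi(i)} = |Z_{i\pi(i)}|$, and give this
sign to row $i$ and to column $\pi(i)$. Group the rows $i$ of each class by the
class of $\pi(i)$, and the columns $j$ of each class by the class of
$\pi^{-1}(j)$. These patterns give a weight $\lambda_i$ to every row and
$\lambda'_j$ to every column.

Fix a block $I \times J$, on which $Z_{ij}=f_i-g_j$. The groups
$G = \{i \in I : \pi(i) \in J\}$ and $G'=\pi(G)$ satisfy the hypothesis of
Proposition~\ref{prop:cut}. For $\xi \in \mathbb{R}$ let $U=\{f>\xi\}$,
$V=\{g>\xi\}$ and $Z^\xi_{ij} = \one_U(i)-\one_V(j)$. Since
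$\lambda(I)=\lambda'(J)=0$, multiplying that proposition by $m^2$ gives
$$cm\sum_{i \in G}\epsilon_i Z^\xi_{i\pi(i)} + \sum_{I \times J}(\lambda_i+\lambda'_j)Z^\xi_{ij}
\le \sum_{I \times J}|Z^\xi_{ij}|.$$
We have $\int Z^\xi_{ij}\,d\xi = Z_{ij}$ and $\int |Z^\xi_{ij}|\,d\xi = |Z_{ij}|$, so
the same inequality holds for $Z$. Now sum over all blocks. The weights sum to
zero on each class, so $\sum_{ij}(\lambda_i+\lambda'_j)Z_{ij}=0$ by
Proposition~\ref{prop:kernel}(b). What remains is
$cm\sum_i|Z_{i\pi(i)}| \le \|Z\|_1$.
\end{proof}

\begin{thm}\label{thm:main}
For any $n \ge k$, every $(s,t)$-sparse image is recovered if
$$s + \frac{m'}{m}\cdot\frac{t}{\sqrt6-2} < m.$$
In particular, when $k$ divides $n$, an image with fewer than
$(\sqrt6-2)\,n/k$ nonzeros in each row and column is recovered.
\end{thm}
\begin{proof}
Let $Z \in \K$. We first show that for every pixel and every permutation,
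\begin{equation}\label{eq:two}
|Z_{ij}| \le \frac{\|Z\|_1}{2m}, \qquad
\sum_i |Z_{i\pi(i)}| \le \frac{m'}{2\theta m^2}\|Z\|_1.
\end{equation}
For the first bound, apply Proposition~\ref{prop:pixel} to a contiguous
$mk \times mk$ subimage containing the pixel. The second is
Proposition~\ref{prop:perm} when $m'=m$.

If $m'=m+1$, append rows to $Z$ until there are $m'k$, each new row being a
copy of a row of least $\ell_1$ norm in its class. The columns of $ZA^T$ are
periodic and this extends them periodically, so all window sums remain zero.
The norm grows by a factor of at most $m'/m$. Do the same with the columns,
extend $\pi$ by the identity, and apply Proposition~\ref{prop:perm} with $m'$ in
place of $m$. This gives (\ref{eq:two}).

By K\"onig's theorem \cite{Konig}, the edges of a bipartite graph of maximum
degree $t$ split into $t$ matchings. So an $(s,t)$-sparse set $S$ is covered by
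$s$ pixels and $t$ permutations, and (\ref{eq:two}) gives the nullspace property
$$2\|Z_S\|_1 \le \delta\|Z\|_1, \qquad \delta = \frac{s}{m} + \frac{m't}{\theta m^2} < 1.$$
For any image $X$, the triangle inequality on $S$ and on its complement
$\bar S$ then gives
\begin{equation}\label{eq:stable}
\|X+Z\|_1 \ge \|X\|_1 - 2\|X_{\bar S}\|_1 + (1-\delta)\|Z\|_1.
\end{equation}
With $S=\supp(X)$ and $Z \neq 0$ we get $\|X+Z\|_1 > \|X\|_1$.
\end{proof}

\begin{obs}
Let $s,t$ be as in Theorem~\ref{thm:main}. For an arbitrary image $X$ and any
$(s,t)$-sparse set $S$, every $\ell_1$ minimizer $X'$ satisfies
$\|X'-X\|_1 \le \frac{2}{1-\delta}\|X_{\bar S}\|_1$.
\end{obs}

\begin{obs}
Let $D_1,D_2$ be the horizontal and vertical circular differences. If $D_1X$
and $D_2X$ each satisfy the hypothesis of Theorem~\ref{thm:main}, then $X$ is the
only minimizer of the total variation $\|D_1X\|_1+\|D_2X\|_1$ given $BXB^T$.
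\end{obs}

The first of these is a rearrangement of (\ref{eq:stable}). For the second,
$D_1$ and $D_2$ commute with circular convolution, so by Theorem~\ref{thm:main} a
minimizer has the same differences as $X$. It then differs from $X$ by a
constant, and the window sums force that constant to be zero.

The threshold $\theta m$ is exact for every $m$, and not only asymptotically.
To write examples we view the block formed by classes $\alpha$ and $\beta$ as an
$m \times m$ matrix $Z^{\alpha\beta}$. Blocks that are not listed are zero.

\begin{thm}\label{thm:tight}
If $k \ge 3$ divides $n$ and $t > (\sqrt6-2)\,n/k$ is an integer, then some
$(0,t)$-sparse image is not recovered.
\end{thm}
\begin{proof}
We may take $t = \lceil \theta m \rceil \le \lceil m/2 \rceil$. Let
$E \subseteq \{1,\ldots,m\}$ have $\ell = \lfloor t/2 \rfloor$ elements. Then
$2\ell \le m$ and $t \le m-\ell$. Define
$$Z^{11}_{ij} = -Z^{22}_{ij} = 1-\one_E(i)-\one_E(j), \qquad
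Z^{13}_{ij} = -Z^{23}_{ij} = \one_E(i), \qquad
Z^{31}_{ij} = -Z^{32}_{ij} = \one_E(j).$$
By Proposition~\ref{prop:kernel} we have $Z \in \K$, and
$\|Z\|_1 = 2(m^2+2\ell^2)$.

We build a $(0,t)$-sparse set $S$ on which $|Z_{ij}|=1$. In each of the blocks
$11$ and $22$ take $t$ cyclic diagonals of $\bar E \times \bar E$. This leaves
$2\ell$ unused rows in classes 1 and 2. In each of them take $t$ cyclically
consecutive columns of class 3, starting from a different column for each row.
No column is then used more than $t$ times. Treat the $2\ell$ unused columns of
classes 1 and 2 symmetrically. Then $\|Z_S\|_1 = 2t(m+\ell)$. Since
$4\ell(t-\ell) \ge t^2-1$,
$$\|Z_S\|_1 - \|Z_{\bar S}\|_1 = 4tm + 4\ell(t-\ell) - 2m^2 \ge (t+2m)^2 - 6m^2 - 1.$$
The integer $(t+2m)^2-6m^2$ is positive because $t>(\sqrt6-2)m$. So
$-Z_{\bar S}$ differs from $Z_S$, has the same measurements, and has no larger
norm.
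\end{proof}

We make no claim of optimality for $k=2$, or when $k$ does not divide $n$. The
last theorem locates the information theoretic limit.

\begin{thm}\label{thm:limit}
Let $n=mk$ with $m,k>1$. If $t<m/2$, then distinct $(0,t)$-sparse images have
distinct measurements, and every nonnegative $(0,t)$-sparse image is recovered.
If $t \ge m/2$ both statements are false.
\end{thm}
\begin{proof}
Let $t<m/2$ and let $X$ be $(0,t)$-sparse. If $w$ is the difference of two
congruent rows of $X$, then $Y$ determines $Aw$. Since $w$ has fewer than $m$
nonzeros, Theorem 1 of \cite{F24} recovers $w$. Each column of $X$ is now known up
to a constant on each class. That constant is determined because more than half
of the entries in the class are zero.

Now let $X \ge 0$ and suppose $\|X+Z\|_1 \le \|X\|_1$ with $Z \in \K$. The entries
of $Z$ sum to zero, so $X+Z \ge 0$ and $Z$ is negative only inside $\supp(X)$.
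Consider a block, with $Z_{ij}=f_i-g_j$. A row with a negative entry has one in
the column maximizing $g$, so there are at most $t$ such rows, and likewise for
columns. Thus the negative entries lie in a $t \times t$ submatrix $P \times Q$.
Choose $P^*$ and $Q^*$ in the same classes, disjoint from $P$ and $Q$, with
bijections $i \mapsto i^*$ and $j \mapsto j^*$. For $(i,j) \in P \times Q$,
$$Z_{ij} + Z_{i^*j^*} = Z_{ij^*} + Z_{i^*j} \ge 0.$$
So the sum of the block is at least the sum of its entries outside $P \times Q$
and $P^* \times Q^*$, and those entries are nonnegative. As the total sum is zero,
they vanish in every block. Since $2t<m$ they include a full row and a full column
of the block, and Proposition~\ref{prop:kernel}(a) gives $Z=0$.

For $t \ge m/2$ let $E$ have $\lfloor m/2 \rfloor$ elements and define $Z \in \K$ by
$$Z^{11}_{ij} = Z^{22}_{ij} = -Z^{12}_{ij} = -Z^{21}_{ij} = \one_E(i)-\one_E(j).$$
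The images $\max(Z,0)$ and $\max(-Z,0)$ are distinct, nonnegative and
$(0,\lceil m/2 \rceil)$-sparse. They have the same measurements and the same norm.
\end{proof}

\begin{obs}
Suppose $k \ge 3$ divides $n$ and $(\sqrt6-2)\,n/k < t < n/(2k)$. Then the
measurements identify every $(0,t)$-sparse image within that class, yet
minimizing $\|X\|_1$ fails to recover some of them. By \cite{F24} there is no such
gap in one dimension.
\end{obs}

Related work: The closest result is that of Felzenszwalb \cite{F24}, who
proved the one-dimensional bound $\lfloor n/k \rfloor$ and its tightness when $k$
divides $n$, improving on the bound $n/(2(k-1))$ that follows from Donoho and
Stark \cite{DS89}. We take from \cite{F24} the description of $\ker(A)$ and the
plan of verifying the standard nullspace property directly. Litterio et al.\
\cite{L25} deconvolve images with sparse priors experimentally and cite the
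one-dimensional guarantee. Fu et al.\ \cite{Fu26} remove the ambiguity without a
prior, using three boxes of coprime widths where we use one. General results on
Kronecker products such as \cite{JM09} limit the total number of nonzeros, so here
they cannot go beyond about $n/k$. Bounding the nonzeros in each row and column is
the distributed sparsity model of Dasarathy et al.\ \cite{D13}. They prove $\ell_1$
recovery from measurements of the same two-sided form, for random binary matrices
and up to constants and logarithmic factors. Their argument rests on the expansion
of random graphs and does not cover a box. The use of level sets in
Proposition~\ref{prop:perm} is the usual coarea argument, and
Proposition~\ref{prop:cut} has the form of Gale's feasibility condition for flows
\cite{Gale}. To our knowledge the weights that satisfy this condition, and the
threshold $\sqrt6-2$, are new.

\end{document}
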